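\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Ranking the Consumption Rules of\\ Naive and Sophisticated Investors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a sophisticated investor saves more than a naive one in Merton's
finite horizon model with non-constant discounting. The utility and bequest
functions are general, subject to a smoothness condition, and the sophisticated
investor follows the unique regular equilibrium. We prove that the two consumption
rules never cross, whatever the discount function, the market and the horizon, if
and only if both functions are HARA with the same slope of risk tolerance. The
other results assume that the bequest function matches the utility function. If the
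discount rate has a non-zero initial slope, the prudence criterion of the
three-period model is necessary for a ranking, and the rules coincide only for
logarithmic utility. For Barro's discount rate, a uniformly strict form of the
criterion is sufficient at all horizons, provided that Merton's finiteness condition
holds and the present bias is small compared with the Sharpe ratio. The last
restriction cannot be removed: for an open and dense set of utility functions, the
rules cross for some market, some horizon and some mixture of two exponential
discount factors.
\end{abstract}

\section{Introduction}

Since Strotz (1956) and Pollak (1968), a decision-maker with a non-constant discount
rate has been modeled in two ways. A naive agent believes that her present plan will
be carried out. A sophisticated agent foresees that it will not, and chooses a best
reply to her future selves. The difference between their actions is the
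sophistication effect of O'Donoghue and Rabin (1999). In a saving problem its sign is
not evident. An agent who knows that her savings will be badly spent has a reason to
leave less. She also knows that some of her future selves will be poor, which is a
reason to leave more. Whether making people aware of their bias raises saving depends
on which motive is stronger.

Pollak (1968) found that the two motives cancel for logarithmic utility.
Mar\'{\i}n-Solano and Navas (2010) extended this coincidence to the consumption and
portfolio model of Merton (1969, 1971), by means of a stochastic version of the
modified Hamilton-Jacobi-Bellman (HJB) equation of Karp (2007); see also Ekeland and
Pirvu (2008). They presented the coincidence as a special feature of the logarithm.
For power and exponential utilities they arrived at non-linear integro-differential
equations, and the two rules were not ranked.

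Two rankings are known in discrete time. For power utility and arbitrary discount
factors, Groneck, Ludwig and Zimper (2024) proved that the sophisticated agent saves
more when relative risk aversion exceeds one, and less when it is below one. For a
general utility function and three periods, Salani\'{e} and Treich (2006) showed that
what matters is whether absolute prudence is smaller or larger than twice absolute
risk aversion. The two criteria agree for power utility. This suggests that prudence
should decide the question for every utility function, discount function and horizon.

We show that, in the Merton model, this conjecture is false, and we describe a region
where it is true. We work with the regular utility functions and regular equilibria
defined in Section 2. There are three main results.

First, the two consumption rules never cross, whatever the discount function, the
market and the horizon, if and only if the utility and bequest functions are HARA
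(hyperbolic absolute risk aversion) with the same slope of risk tolerance
(Theorem \ref{T1}). Thus a ranking that is independent of discounting characterizes
the family in which closed form solutions have been sought. The counterexamples use
positive, nearly constant discount rates, which are not monotone.

Second, suppose that the bequest function matches the utility function, that the
prudence criterion holds with a uniform margin, and that Merton's finiteness
condition is satisfied. For the discount rate of Barro (1999), the criterion then
gives the right ranking at every date, wealth level and horizon, as long as the
present bias is at most a small multiple of the Sharpe ratio (Theorem \ref{T2}).
Other decreasing shapes of the discount rate are allowed if the margin varies by less
than a factor of two. Conversely, if the discount rate has a non-zero initial slope,
the criterion is necessary in each given market, and Pollak's coincidence forces
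logarithmic utility (Corollary \ref{C1}).

Third, present bias alone does not save the criterion. Again with matching bequests,
every regular utility function has arbitrarily small smooth perturbations for which
the two rules cross infinitely often (Theorem \ref{T3}). The discount factor is a
mixture of two exponentials, the horizon is long, and the bias is a fixed multiple of
a small Sharpe ratio. Crossings therefore occur for an open and dense set of utility
functions. No condition on the utility function alone can guarantee a ranking and
also be stable under small perturbations.

All three results come from the study of one function, the value of commitment at a
given marginal utility of wealth. Its slope has the sign of the difference between
the two consumption rules. To describe the equilibrium we use the utility weighted
discount rate of Mbodji and Pirvu (2025) and Mbodji (2026).

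Section 2 sets out the model. The value of commitment is studied in Section 3, and
the rules are compared in Section 4. Section 5 lists what remains open.

\section{The Model}

A {\sl market} consists of a risk-free asset with constant rate $\mu_0>0$ and
finitely many geometric Brownian motions, with drift vector $\mu$ and positive
definite covariance matrix $\Sigma=\bar\Sigma\bar\Sigma'$. If $\pi$ is the vector of
amounts held in the risky assets and $c$ is consumption, wealth evolves according to
\begin{equation}\label{budget}
dW=[\mu_0W+\pi'(\mu-\mu_0{\bf 1})-c]\,ds+\pi'\bar\Sigma\,d\bar B\; .
\end{equation}
The Sharpe ratio $\kappa$, given by
$\kappa^2=(\mu-\mu_0{\bf 1})'\Sigma^{-1}(\mu-\mu_0{\bf 1})$, is assumed to be
positive, and we put $\nu=\kappa^2/2$. In terms of the scalar Brownian motion
$B=\kappa^{-1}(\mu-\mu_0{\bf 1})'\Sigma^{-1}\bar\Sigma\bar B$, state prices are
\[
\xi_{t,s}=\exp\left[-(\mu_0+\nu)(s-t)-\kappa(B_s-B_t)\right]\; .
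\]

The discount factor is $\theta(\tau)=\exp(-\int_0^\tau r)$, where the discount rate
$r$ is of class $C^1$. Present bias means that $r$ is non-increasing. The $t$-agent
has utility function $u$ and bequest function $F$, and her objective is
\begin{equation}\label{objective}
E\left[\int_t^T\theta(s-t)u(c_s)\,ds+\theta(T-t)F(W_T)\right]
=E\int_t^T\theta(s-t)u_s(c_s)\,\Lambda(ds)\; .
\end{equation}
Here $\Lambda$ is Lebesgue measure plus a unit mass at $T$, $u_s=u$ for $s<T$,
$u_T=F$ and $c_T=W_T$.

Let $u$ be smooth on an open interval, with $u''<0$, and let $u'$ map this interval
onto $(0,\infty)$. Define
\[
I(z)=(u')^{-1}(e^{-z})\; ,\qquad \psi(z)=e^{-z}I'(z)=\frac{d}{dz}u(I(z))\; ,
\]
\[
\alpha(z)=-\frac{\psi'(z)}{\psi(z)}=2-\frac{u'u'''}{(u'')^2}(I(z))\; .
\]
We call $u$ {\sl regular} if $\alpha$ and all its derivatives are bounded. Both $u$
and $F$ are assumed to be regular throughout. We write $\psi_F$ for the function
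associated with $F$, and $I_s,\psi_s$ for those associated with $u_s$. Any positive
$\psi$ for which $\alpha$ has this property comes from a regular utility function,
unique up to an additive constant and a translation of consumption.

The {\sl prudence criterion} refers to the sign of $\alpha$: we have $\alpha>0$
exactly when absolute prudence $-u'''/u''$ is below twice absolute risk aversion. The
slope of the risk tolerance $-u'/u''$ is $1-\alpha$, so $u$ is HARA if and only if
$\alpha$ is constant. In particular, $\alpha=0$ for $\ln(c-c_0)$, $\alpha=1-1/R$ for
power utility with relative risk aversion $R$, and $\alpha=1$ for exponential
utility. Sums of power utilities are regular and, in general, not HARA.

We say that $F$ {\sl matches} $u$, with weight $a>0$, if $\psi_F=a\psi$. This holds
for $F(W)=a\,u(W/a)$, and in the three examples of Mar\'{\i}n-Solano and Navas
(2010).

\bigskip

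\noindent{\bf Naive investor:} Let $V^N(W,t)$ be the maximum of (\ref{objective})
over plans with cost $E\int_t^T\xi_{t,s}c_s\Lambda(ds)\leq W$. At each date the naive
investor takes the first action of the maximizing plan, so that $u'(c^N)=V^N_W$. At
$t=0$ this is also the pre-commitment action.

\bigskip

\noindent{\bf Sophisticated investor:} Her rules attain the maximum in the modified
HJB equation
\begin{equation}\label{HJB}
\bar K-V^S_t=\max_{c,\pi}\left\{u(c)+[\mu_0W+\pi'(\mu-\mu_0{\bf 1})-c]V^S_W
+\frac12\pi'\Sigma\pi\,V^S_{WW}\right\}\; .
\end{equation}
Here $V^S$ is the value of (\ref{objective}) under these same rules, and $\bar K$ is
the same expectation with $r\theta$ in place of $\theta$. (In the notation of
Mar\'{\i}n-Solano and Navas (2010), $\bar K=r(T-t)V^S+K$.) Hence
\begin{equation}\label{FOC}
u'(c^S)=V^S_W\; ,\qquad
\pi^S=-\frac{V^S_W}{V^S_{WW}}\Sigma^{-1}(\mu-\mu_0{\bf 1})\; .
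\end{equation}
By the second relation, $Z_s=-\ln V^S_W(W_s,s)$ has volatility $\kappa$. We define
the effective discount rate $\rho$ through its drift:
\begin{equation}\label{Z}
dZ_s=[\mu_0+\nu-\rho(s,Z_s)]\,ds+\kappa\,dB_s\; ,\qquad Z_t=z\; .
\end{equation}
Let ${\cal B}$ be the space of functions on $[0,T]\times\mathbb R$ that are bounded
and continuous together with all their $z$-derivatives. An equilibrium is called
{\sl regular} if $V^S$ and $V^S_W$ are of class $C^{2,1}$, $V^S_{WW}<0$,
$V^S_W(\cdot,t)$ has range $(0,\infty)$, and $\rho\in{\cal B}$.

We say that the rules {\sl cross} if $c^S(W,0)-c^N(W,0)$ takes both strictly positive
and strictly negative values. The rules depend on $t$ and $T$ only through $T-t$, so
nothing is lost by looking at $t=0$.

\section{The Value of Commitment}

The letter $C$ denotes positive constants that may change from line to line. We use
freely Gronwall's inequality with kernel $\tau^{-1/2}$ (Henry (1981), Section 7.1).

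\subsection{The equilibrium}

For $\rho\in{\cal B}$, let $Z$ solve (\ref{Z}), and put
$J_s=\partial Z_s/\partial z=\exp(-\int_t^s\rho_z(v,Z_v)dv)$ and
\[
p(t,s,z)=\partial_zE[u_s(I_s(Z_s))]=E[\psi_s(Z_s)J_s]\; ,
\]
\[
M(t,z)=\int_t^T\theta(s-t)p(t,s,z)\,\Lambda(ds)\; .
\]
The function $p$ solves
\begin{equation}\label{pde}
p_t+\nu p_{zz}+[(\mu_0+\nu-\rho)p]_z=0\; ,\qquad p(s,s,\cdot)=\psi_s\; .
\end{equation}
Given a constant $\rho_0$, let $b=\mu_0+\nu-\rho_0$ and
$S_\tau f(z)=Ef(z+b\tau+\kappa B_\tau)$. Then
\begin{equation}\label{Duhamel}
p(t,s)=S_{s-t}\psi_s-\int_t^s\partial_zS_{v-t}\left[(\rho(v)-\rho_0)p(v,s)\right]dv\; .
\end{equation}

The fixed point equation below is due to Mbodji (2026), who treats $F=u$ with
relative risk aversion bounded above and away from zero. We include a proof because
our class of utilities is different and the estimates are needed later.

\begin{proposition}\label{P1}
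There is exactly one regular equilibrium. Its effective rate is the only solution in
${\cal B}$ of
\begin{equation}\label{FP}
\rho(t,z)=\frac{1}{M(t,z)}\int_t^Tr(s-t)\theta(s-t)p(t,s,z)\,\Lambda(ds)\; .
\end{equation}
The sophisticated $t$-agent consumes $I(z)$ when her wealth is
\begin{equation}\label{XS}
X^S(t,z)=E\int_t^T\xi_{t,s}I_s(Z_s)\,\Lambda(ds)\; ,\qquad\hbox{and}\qquad
X^S_z=e^zM\; .
\end{equation}
Moreover, $\psi_s/C\leq p\leq C\psi_s$, and $\rho$ depends continuously on
$(\ln\psi,\ln\psi_F)$ for the uniform distance.
\end{proposition}

\noindent{\bf Proof:} Denote the right hand side of (\ref{FP}) by $\Phi\rho$. Since
$p>0$, it takes values in the interval $r([0,T])$. We consider only functions
$\rho\in{\cal B}$ with values in this interval.

Let $|f|_j=\sum_{i\leq j}\sup|\partial_z^if|/\psi_s$, which is equivalent to the
$C^j$ norm of $f/\psi_s$. As $\psi_s(z+y)\leq e^{C|y|}\psi_s(z)$, the operators
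$S_\tau$ and $\partial_zS_\tau$ have norms at most $C$ and $C\tau^{-1/2}$ for
$|\cdot|_j$ and $\tau\leq T$. So (\ref{Duhamel}) gives $|p|_0\leq C$, and then
$p(t,s)\geq\psi_s/2$ for $s-t\leq\tau_0$, with $C$ and $\tau_0$ independent of
$\rho$. The same bound holds if the datum $\psi_s$ is imposed at an earlier date.
Equation (\ref{pde}) preserves order, so by iteration $p\geq\psi_s/C$.

Now $\Phi\rho$ is the quotient of the integrals of $r(s-t)p/\psi_s$ and $p/\psi_s$
against the probability proportional to $\theta(s-t)\psi_s(z)\Lambda(ds)$. The
$z$-derivatives of this probability are uniformly bounded in total variation. Recall
that $\|fg\|_{C^j}\leq C(\|f\|_\infty\|g\|_{C^j}+\|f\|_{C^j}\|g\|_\infty)$, and that
$\|1/f\|_{C^j}\leq C\|f\|_{C^j}$ if $f$ lies between fixed positive constants. From
(\ref{Duhamel}) and Gronwall's inequality we get
\[
\|\Phi\rho(t)-\Phi\tilde\rho(t)\|_\infty\leq
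C\int_t^T\frac{\|\rho(v)-\tilde\rho(v)\|_\infty}{\sqrt{v-t}}\,dv\; ,
\]
\[
\|\Phi\rho(t)\|_{C^j}\leq C_j+C_j\int_t^T\frac{\|\rho(v)\|_{C^j}}{\sqrt{v-t}}\,dv\; .
\]
With a weight $e^{-L(T-t)}$ and $L$ large, each integral operator has norm at most
$1/2$. Hence the iterates of $\Phi$, started at $r(0)$, converge uniformly and stay
bounded in every $C^j$. Their limit is the unique fixed point in ${\cal B}$. If
$\ln\psi_s$ is changed by at most $\eta$, then for given $\rho$ so is $\ln p$. Thus
$\Phi$ changes uniformly by $O(\eta)$, and so does its fixed point.

Let $\rho$ be the fixed point, define $X^S$ by the integral in (\ref{XS}), and put
$D_s=\exp(-\int_t^s\rho(v,Z_v)dv)$. Since $e^{Z_s}=e^zD_s/\xi_{t,s}$,
\[
X^S_z=e^zE\int_t^TD_s\psi_s(Z_s)J_s\,\Lambda(ds)\; .
\]
We also have
\[
D_s-\theta(s-t)=\int_t^sD_v[r(s-v)-\rho(v,Z_v)]\theta(s-v)\,dv\; .
\]
Multiply this identity by $\psi_s(Z_s)J_s$, whose conditional expectation at time $v$
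is $J_vp(v,s,Z_v)$, integrate against $\Lambda$ and take expectations. The right hand
side vanishes by (\ref{FP}). Therefore $X^S_z=e^zM>0$.

Define $V^S(X^S(t,z),t)=E\int_t^T\theta(s-t)u_s(I_s(Z_s))\Lambda(ds)$. The
$z$-derivative of this expression is $M$, so $V^S_W=e^{-z}$ and
$V^S_{WW}=-e^{-z}/X^S_z<0$. The process $X^S(s,Z_s)$ is the price of the remaining
plan. Hence it solves (\ref{budget}) with $c=I(Z_s)$ and
$\pi=X^S_z\Sigma^{-1}(\mu-\mu_0{\bf 1})$. These rules satisfy (\ref{FOC}), and
Kolmogorov's backward equation for $V^S$ is then (\ref{HJB}).

Conversely, take a regular equilibrium and differentiate (\ref{HJB}) in $W$. By the
envelope theorem, the drift of $V^S_W(W_s,s)$ is $\bar K_W-\mu_0V^S_W$. Thus
$\rho=\bar K_W/V^S_W$, which is (\ref{FP}). If $X(t,z)$ is the wealth at which
$V^S_W=e^{-z}$, then $e^{-z}X_z=M$. So $X(s,Z_s)$ and $X^S(s,Z_s)$ solve
(\ref{budget}) with the same controls and the same final value, and $X=X^S$.
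\hfill$\Box$

\subsection{A function that compares the two rules}

By the martingale method (Cox and Huang (1989)), the plan of a naive $t$-agent with
marginal utility $e^{-z}$ is $c_s=I_s(Y_s)$, where
$Y_s=z+\ln\theta(s-t)-\ln\xi_{t,s}$. Its cost is
$X^N(t,z)=E\int_t^T\xi_{t,s}I_s(Y_s)\Lambda(ds)$, and
\[
X^N_z=e^zM^N\; ,\qquad M^N(t,z)=E\int_t^T\theta(s-t)\psi_s(Y_s)\,\Lambda(ds)\; .
\]
The gap between the desired path and the equilibrium path is
\[
\delta_s=Y_s-Z_s=\int_t^s[\rho(v,Z_v)-r(v-t)]\,dv\; .
\]
It is bounded, so the increasing functions $X^N(t,\cdot)$ and $X^S(t,\cdot)$ have the
same range. This is the interval of feasible wealth levels. We define the {\sl value
of commitment} by
\[
\Gamma(t,z)=\left[V^N(X^N,t)-e^{-z}X^N\right]-\left[V^S(X^S,t)-e^{-z}X^S\right]\; .
\]

\begin{proposition}\label{P2}
At wealth $X^S(t,z)$, the difference $c^S-c^N$ has the sign of $\Gamma_z(t,z)$.
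Moreover,
\begin{equation}\label{Gamma}
\Gamma(t,z)=E\int_t^T\theta(s-t)\int_0^{\delta_s}\psi_s(Y_s-y)(1-e^{-y})\,dy\,
\Lambda(ds)\geq0\; ,
\end{equation}
\begin{equation}\label{Gammazz}
\Gamma_{zz}+\Gamma_z=M^N-M\; .
\end{equation}
\end{proposition}

\noindent{\bf Proof:} Both marginal values equal $e^{-z}$, so
$\Gamma_z=e^{-z}(X^N-X^S)$, and (\ref{Gammazz}) follows. If $\Gamma_z>0$, the naive
agent needs more wealth than $X^S(t,z)$ in order to consume $I(z)$, so at $X^S(t,z)$
she consumes less. The other cases are alike. Finally, the function
$x\mapsto\theta(s-t)u_s(I_s(x))-e^{-z}\xi_{t,s}I_s(x)$ has derivative
$\theta(s-t)\psi_s(x)(1-e^{x-Y_s})$. Integration from $Z_s$ to $Y_s$ gives
(\ref{Gamma}). \hfill$\Box$

\bigskip

In particular, the rules cross if and only if $\Gamma(0,\cdot)$ is not monotone.

\subsection{Nearly constant discount rates}

Let $t=0$ and $r=\rho_0+\epsilon g$, with $g$ of class $C^1$. On $[v,T]$ consider the
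measure
\[
m_{v,z}(ds)=e^{-\rho_0s}S_{s-v}\psi_s(z)\,\Lambda(ds)\; ,
\]
with total mass $|m_{v,z}|$. Let $\beta_0(v,z)$ be the mean of $g(s-v)$ under
$m_{v,z}/|m_{v,z}|$, and set
\[
Z^0_s=z+bs+\kappa B_s\; ,\qquad d_s=\int_0^s[\beta_0(v,Z^0_v)-g(v)]\,dv\; ,
\]
\[
f(v,s)=\int_0^v[g(w)-g(s-w)]\,dw\; .
\]

\begin{proposition}\label{P3}
As $\epsilon\to0$, $\epsilon^{-2}\Gamma(0,z)$ converges to
\begin{equation}\label{Q}
Q(z)=\frac12E\int_0^Te^{-\rho_0s}\psi_s(Z^0_s)\,d_s^2\,\Lambda(ds)\; .
\end{equation}
Moreover, $Q(z)=\int_0^TE\,{\cal C}(v,Z^0_v)\,dv$, where, writing $m=m_{v,z}$,
\begin{equation}\label{cov}
{\cal C}(v,z)=\frac{1}{2|m|}\iint[f(v,s)-f(v,s')][g(s'-v)-g(s-v)]\,m(ds)\,m(ds')\; .
\end{equation}
\end{proposition}

\noindent{\bf Proof:} By (\ref{FP}), $\rho=\rho_0+\epsilon\beta$ with
$|\beta|\leq\max_{[0,T]}|g|$. By (\ref{Duhamel}), $p(v,s)/S_{s-v}\psi_s\to1$
uniformly. Hence $\beta\to\beta_0$ and $\delta_s/\epsilon\to d_s$ uniformly, and
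(\ref{Q}) follows from (\ref{Gamma}).

For fixed $s$, the function $v\mapsto d_v+f(v,s)$ vanishes at $v=0$, equals $d_s$ at
$v=s$, and has derivative $\beta_0(v,Z^0_v)-g(s-v)$. Thus
\[
\frac12d_s^2=\int_0^s[\beta_0(v,Z^0_v)-g(s-v)][d_v+f(v,s)]\,dv\; .
\]
Insert this in (\ref{Q}) and condition at time $v$. The term containing $d_v$
vanishes by the definition of $\beta_0$. The remaining term is $|m|$ times the
covariance of $f(v,s)$ and $-g(s-v)$, which is (\ref{cov}). \hfill$\Box$

\section{Consumption Rules for General Utility\\ Functions}

\subsection{HARA Utility Functions}

\begin{theorem}\label{T1}
Let $u$ and $F$ be regular. The following statements are equivalent:
\begin{enumerate}
\item[(a)] $u$ and $F$ are HARA, with the same constant $\alpha$.
\item[(b)] The naive and sophisticated consumption rules do not cross, for any
market, any horizon and any smooth positive discount rate.
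\end{enumerate}
If (a) holds, $c^N(W,t)-c^S(W,t)$ has the sign of $\alpha$ whenever $r$ is not
constant on $[0,T-t]$. If (a) fails, crossings occur with $\max r/\min r$ arbitrarily
close to one.
\end{theorem}

The idea for the converse is to construct a time-inconsistent investor who, at one
wealth level, almost agrees with what her successors will do. Commitment is then
nearly worthless at that level. Outside the HARA family the agreement is lost both
above and below it.

\bigskip

\noindent{\bf Proof:} Assume (a). Each $\psi_s$ is a multiple of $e^{-\alpha z}$, so
the translates of $\rho$ in $z$ also solve (\ref{FP}). By uniqueness, $\rho=\rho(t)$.
Then $\delta_s$ is deterministic, and (\ref{Gamma}) gives
$\Gamma(t,z)=e^{-\alpha z}\Gamma(t,0)$. This proves (b).

For the strict sign, take $t=0$ and suppose that $\Gamma(0,0)=0$. Then
$\delta\equiv0$, so $r(v)=\rho(v)$ on $[0,T]$. By (\ref{FP}), $r(T)=r(0)$, and for
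$v<T$ the number $r(v)$ is an average of $r$ under a measure with support $[0,T-v]$.
Applying this at a point where $r$ is maximal, we find that $r(0)$ is the maximum.
Applying it at $v=0$, we find that $r$ is constant.

Now assume that (a) fails. There is $h\in\mathbb R$ such that
\[
\ell(z)=\psi(z)/\psi_F(z+h)
\]
is not constant, since otherwise $(\ln\psi)'(z)=(\ln\psi_F)'(z+h)$ for all $z$ and
$h$. Choose $z_0$ with $\ell'(z_0)\neq0$, and then $z_-<z_0<z_+$ with
$\ell(z_\pm)\neq\ell(z_0)$. Fix a smooth function $\varphi\not\equiv0$ with compact
support in $(0,1)$ and $\int\varphi(v)e^{-v}dv=0$. Put
$\tilde\varphi(v)=[1+\ell(z_0)e^{-v}]\varphi(v)$, so that
$\int\tilde\varphi=\int\varphi$. For large $n$, take
\[
\rho_0=e^n\; ,\qquad T=n/\rho_0\; ,\qquad \mu_0=\rho_0(1+h/n)\; ,
\]
\[
g(\tau)=\rho_0\left[\varphi(\rho_0\tau)+\tilde\varphi(n-\rho_0\tau)\right]\; .
\]

Formula (\ref{Q}) makes sense for $\kappa=0$, and we evaluate it first in this case.
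Measure time in units of $1/\rho_0$. The horizon becomes $n$, the perturbation
becomes $g(\tau)=\varphi(\tau)+\tilde\varphi(n-\tau)$, and $Z^0_s=z+hs/n$. Up to the
factor $e^{-n}$, the measure $m_{v,Z^0_v}$ has density $e^{-s}\psi(z+hs/n)$ on
$[v,n]$ and an atom of mass $\psi_F(z+h)$ at $n$. For fixed $z$, its total mass is
\[
\psi_F(z+h)\left[1+\ell(z)e^{-v}+O(1/n)\right]\; .
\]
In the integral of $g(s-v)$, the atom contributes
$\psi_F(z+h)[\varphi(n-v)+\tilde\varphi(v)]$. The density contributes
$O(e^{-v}/n+e^{-n})$, because $\int\varphi(\tau)e^{-\tau}d\tau=0$. Hence, up to an
error whose norm in $L^1(0,n)$ is $O(1/n)$,
\[
\beta_0(v,Z^0_v)-g(v)=\chi(v)+(\varphi-\tilde\varphi)(n-v)\; ,\qquad
\chi(v)=\frac{\ell(z_0)-\ell(z)}{e^v+\ell(z)}\,\varphi(v)\; .
\]
The second term is supported in $[n-1,n]$ and has integral zero. It does not affect
$d_n$, and its effect on the remaining part of $e^nQ$ is $O(e^{-n})$. Therefore
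\[
\lim_{n\to\infty}2e^nQ(z)=\psi(z)\int_0^\infty e^{-s}\left(\int_0^s\chi\right)^2ds
+\psi_F(z+h)\left(\int_0^1\chi\right)^2\; .
\]
The limit is zero at $z_0$ and positive at $z_\pm$.

Fix $n$ such that $Q(z_0)<Q(z_\pm)$. By dominated convergence, (\ref{Q}) is
continuous in $\kappa\geq0$, so we can fix $\kappa>0$ with the same inequalities. By
Proposition \ref{P3}, $\Gamma(0,z_0)<\Gamma(0,z_\pm)$ for all small $\epsilon>0$.
Then $\Gamma(0,\cdot)$ is not monotone, and the rules cross. \hfill$\Box$

\begin{remark}
For power utility, the direct statement is the continuous time form of the theorem of
Groneck, Ludwig and Zimper (2024). The large rates in the converse reflect a choice
of time unit. The same construction works for any prescribed $\rho_0>0$, with a long
horizon, if $F(W)$ is replaced by $aF(W/a)$ with $a=e^n/\rho_0$.
\end{remark}

\subsection{The Prudence Criterion}

We begin with necessity, for which a single market and a single discount function
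suffice.

\begin{corollary}\label{C1}
Fix regular $u$ and $F$, a market, a horizon, and a discount rate with
$r'(0)\neq0$. If $c^S\leq c^N$ at all dates and wealth levels, then $\alpha\geq0$. If
$c^S\geq c^N$ at all of them, then $\alpha\leq0$. In particular, if the rules
coincide then $u(c)=\ln(c-c_0)$ up to a positive affine transformation. When $F$
matches $u$, this is also sufficient for coincidence.
\end{corollary}

\noindent{\bf Proof:} By (\ref{FP}) and the bounds on $p$,
$|\rho(v,z)-r(T-v)|\leq C(T-v)^2\psi(z)/\psi_F(z)$. Let $\tau=T-t\to0$. In every
$L^q$ with $q<\infty$, uniformly for $0\leq x\leq\tau$,
\[
\delta_{t+x}=\int_0^x[r(\tau-w)-r(w)]\,dw+O(\tau^3)=r'(0)x(\tau-x)+o(\tau^2)\; .
\]
The integral vanishes for $x=\tau$, so $\delta_T=O(\tau^3)$. By (\ref{Gamma}),
$\tau^{-5}\Gamma(t,z)\to r'(0)^2\psi(z)/60$. Monotonicity in $z$ passes to the limit,
and Proposition \ref{P2} gives the sign of $\alpha$. The last assertion follows from
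Theorem \ref{T1}. \hfill$\Box$

\bigskip

For sufficiency we assume that $\alpha_-\leq\alpha\leq\alpha_+$, where $\alpha_-$ and
$\alpha_+$ are non-zero constants of the same sign, and that
\begin{equation}\label{Merton}
(1-x)\rho_0+x\mu_0+\frac12x(1-x)\kappa^2>0\qquad\hbox{for }x=\alpha_-,\alpha_+\; .
\end{equation}
This is Merton's condition for a finite value in the infinite horizon problem with
$\alpha\equiv x$. It is automatic if $\rho_0,\mu_0>0$ and
$0<\alpha_-\leq\alpha_+\leq1$.

\begin{theorem}\label{T2}
Let $u$ be regular, with $\alpha_\pm$ as above, and let $F$ match $u$. Fix $\rho_0>0$
and a compact set ${\cal K}$ of pairs $(\mu_0,\kappa)$, with $\kappa\geq0$, on which
(\ref{Merton}) holds. Let $g_0$ be a non-increasing $C^1$ function on $[0,\infty)$,
bounded together with its derivative, with $g_0'(0)<0$. Assume one of the following:
\begin{enumerate}
\item[(i)] $g_0(\tau)$ is a positive multiple of $e^{-\gamma\tau}$, with $\gamma>0$;
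\item[(ii)] $\max|\alpha_\pm|<2\min|\alpha_\pm|$.
\end{enumerate}
Then there is $\epsilon_0>0$ such that, if $(\mu_0,\kappa)\in{\cal K}$,
$r=\rho_0+\epsilon g$,
\[
0<\epsilon\leq\epsilon_0\kappa\qquad\hbox{and}\qquad\|g-g_0\|_{C^1}\leq\epsilon_0\; ,
\]
then $c^N(W,t)-c^S(W,t)$ is non-zero and has the sign of $\alpha$, for every horizon
$T$, every $t<T$ and every feasible $W$. The number $\epsilon_0$ depends on $u$ only
through $\alpha_\pm$ and a bound for $|\alpha'|$.
\end{theorem}

Case (i) contains the discount rate of Barro (1999). Case (ii) contains every regular
utility whose risk tolerance has slope in a compact subset of $[0,1/2)$.

\bigskip

\noindent{\bf Proof:} It is enough to compare the rules at date $0$. Write
$\rho=\rho_0+\epsilon\beta$ and $\eta=\min(1,T)$. All constants below are independent
of $T$, $z$, $\epsilon$, $g$ and $(\mu_0,\kappa)\in{\cal K}$.

\smallskip

{\sl Step 1: bounds uniform in the horizon.} Let $4\lambda>0$ be the minimum of the
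left hand side of (\ref{Merton}). Put $\tilde S_\tau=e^{-\rho_0\tau}S_\tau$ and
$\tilde p(t,s)=e^{-\rho_0(s-t)}p(t,s)$. Since
$\psi(z+y)\leq\psi(z)(e^{-\alpha_-y}+e^{-\alpha_+y})$, Gaussian integration gives
\[
|\tilde S_\tau f|_j\leq2e^{-4\lambda\tau}|f|_j\; ,\qquad
|\partial_z\tilde S_\tau f|_j\leq\frac{C}{\kappa\sqrt\tau}e^{-3\lambda\tau}|f|_j\; .
\]
Consider an iterate of $\Phi$ with $\|\beta(v)\|_{C^2}\leq K$ for all $v$. By
(\ref{Duhamel}), the finite number
$\Pi=\sup_{t\leq s}e^{2\lambda(s-t)}|\tilde p(t,s)|_2$ satisfies
$\Pi\leq C+CK(\epsilon/\kappa)\Pi$. So $\Pi\leq2C$ if $K\epsilon_0$ is small. Using
(\ref{Duhamel}) again, with the derivative now falling on $\beta\tilde p$, we obtain
\begin{equation}\label{perror}
|\tilde p(t,s)-\tilde S_{s-t}\psi_s|_1\leq CK\epsilon\,e^{-2\lambda(s-t)}\; .
\end{equation}
We have $\theta(\tau)e^{\rho_0\tau}=1+O(\epsilon\tau e^{C\epsilon\tau})$. We also have
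$\int_t^T\tilde S_{s-t}\psi_s\Lambda(ds)\geq\psi/C$: use the atom if $T-t\leq1$, and
the interval $[t,t+1]$ otherwise. Hence $M\geq\psi/C$ when $K\epsilon_0$ is small.
The next iterate therefore has $C^2$ norm at most a constant $K_0\geq\sup|g|$ that
does not depend on $K$. Taking $K=K_0$, we conclude that the equilibrium satisfies
all these bounds.

The atom does not appear in the numerator of
\[
\beta(v)-g(T-v)=\frac1M\int_v^T[g(s-v)-g(T-v)]\theta(s-v)p(v,s)\,ds\; ,
\]
and the bracket is $O(\eta)$. The same formula, with $\epsilon=0$, holds for
$\beta_0$. Together with (\ref{perror}), this yields
\begin{equation}\label{beta}
\begin{array}{c}
\|\beta(v)-g(T-v)\|_{C^2}+\|\beta_0(v)-g(T-v)\|_{C^2}\leq C\eta^2\; ,\\[4pt]
\|\beta(v)-\beta_0(v)\|_{C^1}\leq C\epsilon\eta^2\; .
\end{array}
\end{equation}

{\sl Step 2: the expansion of $\Gamma_z$.} Put $l_s=\eta s$ for $s<T$, and
$l_T=\eta^2T$. We have $|Z_s-Z^0_s|+|Y_s-Z^0_s|\leq C\epsilon s$ and
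$|J_s-1|\leq C\epsilon se^{C\epsilon s}$. Also, $g(T-v)-g(v)$ is $O(\eta)$ and has
integral zero over $[0,T]$. So (\ref{beta}) gives
\[
|d_s|+|\partial_zd_s|\leq Cl_s\; ,\qquad
|\delta_s-\epsilon d_s|+|\partial_z(\delta_s-\epsilon d_s)|\leq
C\epsilon^2l_se^{\lambda s}\; .
\]
By (\ref{Gamma}) and (\ref{Q}), the integrands of $\Gamma_z$ and $\epsilon^2Q'$ are,
respectively,
\[
\theta(s)\left[\psi_s(Z_s)(1-e^{-\delta_s})\partial_z\delta_s
+\int_0^{\delta_s}\psi_s'(Y_s-y)(1-e^{-y})\,dy\right]\; ,
\]
\[
\epsilon^2e^{-\rho_0s}\left[\psi_s(Z^0_s)d_s\partial_zd_s
+\frac12\psi_s'(Z^0_s)d_s^2\right]\; .
\]
Since $|\delta_s|\leq C\epsilon s$ and $|\psi'|+|\psi''|\leq C\psi$, they differ by at
most $C\epsilon^3l_s^2e^{(3\lambda-\rho_0)s}\psi(Z^0_s)$. Moreover,
$\int_0^Tl_s^2e^{-\lambda s}\Lambda(ds)\leq C\eta^5$. Hence
$|\Gamma_z-\epsilon^2Q'|\leq C\epsilon^3\eta^5\psi$.

Let $Q_0$ be the function (\ref{Q}) for $g_0$. As $d_s$ is linear in $g$, the same
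bounds give $|Q'-Q_0'|\leq C\|g-g_0\|_{C^1}\eta^5\psi$. Altogether,
\begin{equation}\label{expansion}
|\epsilon^{-2}\Gamma_z(0,z)-Q_0'(z)|\leq C\epsilon_0\eta^5\psi(z)\; .
\end{equation}

{\sl Step 3: the sign of $Q_0'$.} Take $g=g_0$ in (\ref{cov}). Since
$f_s(v,s)=g_0(s-v)-g_0(s)\geq0$, the integrand is non-negative. The logarithmic
$z$-derivative of $S_{s-v}\psi_s(z)$ lies in $[-\alpha_+,-\alpha_-]$. Therefore
\[
(\alpha_--2\alpha_+)\,{\cal C}\leq{\cal C}_z\leq(\alpha_+-2\alpha_-)\,{\cal C}\; .
\]
In case (i) more is true. There
$f(v,s)=\int_0^vg_0-\gamma^{-1}(1-e^{-\gamma v})g_0(s-v)$, and the covariance becomes
a variance:
\[
{\cal C}(v,z)=\frac{1-e^{-\gamma v}}{\gamma}\int[g_0(s-v)-\beta_0(v,z)]^2\,
m_{v,z}(ds)\; .
\]
When we differentiate in $z$, the term containing $\partial_z\beta_0$ vanishes,
because $\beta_0$ is the mean. So
$-\alpha_+{\cal C}\leq{\cal C}_z\leq-\alpha_-{\cal C}$. In both cases,
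\begin{equation}\label{signQ}
-\hbox{sign}(\alpha)\,Q_0'\geq Q_0/C\; .
\end{equation}

It remains to bound $Q_0$ from below. Choose $\tau_0\in(0,1]$ such that
$g_0'\leq-1/C$ on $[0,\tau_0]$. For $s,s'\in[v,\tau_0]$, the integrand in (\ref{cov})
is at least $v(s-s')^2/C$. Also, $|m_{v,z}|\leq C\psi(z)$, and
$S_\tau\psi\geq\psi/C$ for $\tau\leq1$. If $T\leq\tau_0$, we keep only the atom
$s'=T$ and find
\[
Q_0\geq\frac{\psi}{C}\int_0^T\!\!\int_v^Tv(T-s)^2\,ds\,dv=\frac{T^5\psi}{60\,C}\; .
\]
If $T>\tau_0$, we keep $v\leq\tau_0/2$ and $s,s'\in[\tau_0/2,\tau_0]$, and find
$Q_0\geq\psi/C$. Thus $Q_0\geq\eta^5\psi/C$. By (\ref{expansion}) and (\ref{signQ}),
$-\hbox{sign}(\alpha)\Gamma_z>0$ when $\epsilon_0$ is small. Proposition \ref{P2}
completes the proof. \hfill$\Box$

\subsection{Crossings under Present Bias}

In Step 1, market risk smooths the dependence of future behavior on wealth. When this
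smoothing is too weak, the successive selves amplify small irregularities of the
utility function. We show this for
\begin{equation}\label{HL}
\theta(\tau)=(1-\epsilon)e^{-\rho_0\tau}+\epsilon e^{-2\rho_0\tau}\; ,\qquad
0<\epsilon<1\; .
\end{equation}
The corresponding discount rate is positive and strictly decreasing. The factor
(\ref{HL}) is the expected discount factor in the present-future model of Harris and
Laibson (2013), with bias parameter $1-\epsilon$.

\begin{theorem}\label{T3}
Let $\nu_0=10^{-3}$. There are absolute constants $k,\omega,c_*>0$ and
$b_0\in\mathbb R$ with the following property. Let $\psi$ correspond to any regular
utility function, let $a>0$, and let $N\geq1$ be an integer. Consider the utility
function given by
\[
\psi^\epsilon(z)=\psi(z)\left[1+\epsilon^N\cos(kz/\epsilon)\right]\; ,
\]
a bequest function that matches it with weight $a$, the discount factor (\ref{HL})
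with $\rho_0=1/a$, and
\[
\nu=\nu_0\rho_0\epsilon^2\; ,\qquad\mu_0=\rho_0(1+\epsilon b_0)-\nu\; ,\qquad
T=\frac{N-1/2}{\omega\rho_0}\ln\frac1\epsilon\; .
\]
Then, for suitable phases $\phi_\epsilon$, as $\epsilon\to0$,
\[
\Gamma_z(0,z)=a\,\epsilon^{3/2}\psi(z)\left[c_*\sin(kz/\epsilon+\phi_\epsilon)+o(1)\right]
\]
uniformly in $z\in\mathbb R$. In particular, for small $\epsilon$ the difference
$c^S(\cdot,0)-c^N(\cdot,0)$ changes sign infinitely many times.
\end{theorem}

We pass from linear to non-linear instability by means of an approximate solution of
high order, a device borrowed from fluid mechanics (Grenier (2000)).

\bigskip

\noindent{\bf Proof:} Measuring time in units of $a$ divides $\Gamma$ by $a$, and
reduces the problem to $a=\rho_0=1$. Constants may depend on $\psi$ and $N$, but not
on $\epsilon$. We keep the notation $\alpha=-\psi'/\psi$ for the unperturbed
function.

\smallskip

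{\sl Step 1: a system of two equations.} Let $\sigma=T-t$, and define $q=(q_1,q_2)'$
by
\[
\psi(z)q_i(\sigma,z)=\int_t^Te^{-i(s-t)}p(t,s,z)\,\Lambda(ds)\; ,\qquad i=1,2\; .
\]
By (\ref{FP}),
\[
\frac M\psi=(1-\epsilon)q_1+\epsilon q_2\; ,\qquad\rho=1+\epsilon n_\epsilon(q)\; ,
\qquad n_\epsilon(q)=\frac{q_2}{(1-\epsilon)q_1+\epsilon q_2}\; .
\]
Put $\zeta=z/\epsilon$ and
${\cal D}=\epsilon(\partial_z-\alpha)=\partial_\zeta-\epsilon\alpha$. Let
$H_\epsilon(q)=[b_0-n_\epsilon(q)]q$, $\Delta=\hbox{diag}(1,2)$ and
$\chi=\epsilon^N\cos k\zeta$. Equation (\ref{pde}) becomes
\begin{equation}\label{system}
q_\sigma=\nu_0{\cal D}^2q+{\cal D}H_\epsilon(q)-\Delta q+(1+\chi){\bf 1}\; ,\qquad
q(0)=(1+\chi){\bf 1}\; .
\end{equation}

{\sl Step 2: an approximate solution for $\chi=0$.} Let $q^{(0)}=(1,x(\sigma))'$,
with $x(\sigma)=(1+e^{-2\sigma})/2$. It solves $q_\sigma=-\Delta q+{\bf 1}$,
$q(0)={\bf 1}$. Define recursively
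\[
q^{(j+1)}_\sigma=-\Delta q^{(j+1)}+{\bf 1}+\nu_0{\cal D}^2q^{(j)}
+{\cal D}H_\epsilon(q^{(j)})\; ,\qquad q^{(j+1)}(0)={\bf 1}\; .
\]
These are exponentially stable ordinary differential equations, and in the variable
$z$ the operator ${\cal D}$ carries a factor $\epsilon$. By induction,
$q^{(j+1)}-q^{(j)}$ and all its $z$-derivatives are $O(\epsilon^{j+1})$, uniformly on
$[0,\infty)\times\mathbb R$. So $\hat q=q^{(N)}$ equals $q^{(0)}+O(\epsilon)$, and it
solves (\ref{system}) with $\chi=0$ up to an error $O(\epsilon^{N+1})$.

\smallskip

{\sl Step 3: the linearized operator.} In the variable $\zeta$, the linearization at
$q^{(0)}$ for $\epsilon=0$ is
\[
{\cal L}(\sigma)=\nu_0\partial_\zeta^2+
\begin{pmatrix}b_0&-1\\ x^2&b_0-2x\end{pmatrix}\partial_\zeta-\Delta\; .
\]
On $e^{ik\zeta}$ it acts as the matrix $ikb_0+L(\sigma)$, where
\[
L(\sigma)=L_\infty+O(e^{-2\sigma})\; ,\qquad
L_\infty=-\nu_0k^2+\begin{pmatrix}-1&-ik\\ ik/4&-2-ik\end{pmatrix}\; .
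\]
The eigenvalues of $L_\infty$ are
\[
\lambda_\pm(k)=-\nu_0k^2-\frac{3+ik}{2}\pm\frac12\sqrt{1+2ik}\; .
\]
We have $\hbox{Re}\,\lambda_-<0$, while $\hbox{Re}\,\lambda_+(20)>-0.4-1.5+2.25>0$.
From now on, $k>0$ is a point where the even function $\hbox{Re}\,\lambda_+$ attains
its maximum, and $\omega>0$ is this maximum.

For every $\omega'>\omega$, the propagator $U$ of ${\cal L}(\sigma)$ satisfies, in
the supremum norm,
\begin{equation}\label{U}
\|U(\sigma,\sigma')\|+\sqrt{\sigma-\sigma'}\,\|U(\sigma,\sigma')\partial_\zeta\|
\leq Ce^{\omega'(\sigma-\sigma')}\; .
\end{equation}
Indeed, ${\cal L}(\infty)$ is a lower order perturbation of $\nu_0\partial_\zeta^2$.
So it generates an analytic semigroup on the bounded uniformly continuous functions,
with the usual smoothing estimate. For $\hbox{Re}\,\lambda>\omega$, the symbol of its
resolvent is a rational matrix without real poles that vanishes at infinity, hence
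the Fourier transform of an integrable kernel. The spectrum thus lies in
$\hbox{Re}\,\lambda\leq\omega$. For analytic semigroups the growth bound equals the
spectral bound (Lunardi (1995)), which gives (\ref{U}) for ${\cal L}(\infty)$.
Finally, ${\cal L}(\sigma)-{\cal L}(\infty)$ is $\partial_\zeta$ times a matrix of
size $O(e^{-2\sigma})$. Duhamel's formula absorbs this term for large $\sigma$, and
Gronwall's inequality covers the initial bounded interval.

\smallskip

{\sl Step 4: the perturbation excites the growing mode.} The solution of
$w_\sigma={\cal L}w+\chi{\bf 1}$, $w(0)=\chi{\bf 1}$, is
$w^L=\epsilon^N\hbox{Re}\,[e^{ik\zeta}y(\sigma)]$, where
\[
y(\sigma)=e^{ikb_0\sigma}\Psi(\sigma)\left[\Psi(0)^{-1}{\bf 1}
+\int_0^\sigma e^{-ikb_0s}\Psi(s)^{-1}{\bf 1}\,ds\right]
\]
and $\Psi$ is any fundamental matrix of $\Psi'=L\Psi$. The eigenvalues of $L_\infty$
are distinct and $L-L_\infty$ is integrable. By Levinson's theorem (Coddington and
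Levinson (1955), Chapter 3, Theorem 8.1), we may take
\[
\Psi(\sigma)=(P+o(1))\,\hbox{diag}(e^{\lambda_+\sigma},e^{\lambda_-\sigma})\; ,
\]
where the columns $P_+,P_-$ of $P$ are eigenvectors of $L_\infty$. Let $\iota(s)$ be
the first component of $\Psi(s)^{-1}{\bf 1}$. It is $O(e^{-\omega s})$. It is not
identically zero, because ${\bf 1}$ is not an eigenvector of $L_\infty$. We obtain
\[
y(\sigma)=e^{(\lambda_++ikb_0)\sigma}\left[A(b_0)P_++o(1)\right]\; ,\qquad
A(b_0)=\iota(0)+\int_0^\infty e^{-ikb_0s}\iota(s)\,ds\; .
\]
If $A$ vanished identically, the Riemann-Lebesgue lemma and the injectivity of the
Fourier transform would give $\iota\equiv0$. We fix $b_0$ with $A(b_0)\neq0$. The
first component of $P_+$ is not zero, since $(0,1)'$ is not an eigenvector. Hence
$e^{-\omega\sigma}|y_1(\sigma)|$ tends to a constant $c_1>0$.

\smallskip

{\sl Step 5: the non-linear equation.} Let $w=q-\hat q$. While $w$ is small,
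\[
w_\sigma={\cal L}w+\chi{\bf 1}+\partial_\zeta{\cal R}_1+{\cal R}_0\; ,\qquad
|{\cal R}_0|+|{\cal R}_1|\leq C(\epsilon|w|+|w|^2+\epsilon^{N+1})\; .
\]
Here we have used
${\cal D}^2w=w_{\zeta\zeta}-2\epsilon(\alpha w)_\zeta+\epsilon^2(\alpha'+\alpha^2)w$.
Put $h(\sigma)=\epsilon^Ne^{\omega\sigma}$, so that $h(T)=\epsilon^{1/2}$ and
$|w^L|\leq C_1h$. The function $\|w(\sigma)\|_\infty$ is continuous, by
(\ref{system}) and the bounds in the proof of Proposition \ref{P1}. As long as
$\|w\|_\infty\leq2C_1h$ and $\sigma\leq T$, the remainders are at most
$C\epsilon^{1/2}h$. By (\ref{U}) with $\omega'=\omega(1+\frac1{4N})$,
\[
\|w(\sigma)-w^L(\sigma)\|_\infty\leq C\epsilon^{1/2}e^{(\omega'-\omega)T}h(\sigma)
\leq C\epsilon^{1/4}h(\sigma)\; .
\]
For small $\epsilon$ this improves the assumed bound, so it holds on all of $[0,T]$.
Consequently, for a suitable phase $\phi_\epsilon$, uniformly in $z$ and $v$,
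\begin{equation}\label{Mosc}
M(0,z)/\psi(z)=1-\epsilon^{1/2}[c_1\cos(k\zeta+\phi_\epsilon)+o(1)]\; ,
\end{equation}
\begin{equation}\label{rhoosc}
\rho(v,z)=1+\epsilon x(T-v)+O(\epsilon^{3/2})\; .
\end{equation}

{\sl Step 6: comparison with the naive investor.} Take $t=0$. We have
$|Y_s-z|\leq C\epsilon(1+s+|B_s|)$, $\theta(s)=e^{-s}(1+O(\epsilon))$ and
$\int_0^Te^{-s}\Lambda(ds)=1$. Therefore $M^N(0,z)/\psi(z)=1+O(\epsilon)$.

By (\ref{rhoosc}) and $r=1+O(\epsilon)$, we have
$\delta_s=\epsilon\bar d_s+O(\epsilon^{3/2}s)$, where $\bar d_s=O(s)$ is
deterministic and independent of $z$. So (\ref{Gamma}) gives
\[
\Gamma(0,z)=\epsilon^2\psi(z)[\bar G+G(\zeta)]\; ,\qquad
\|G\|_\infty=O(\epsilon^{1/2})\; ,
\]
with the constant $\bar G=\frac12\int_0^Te^{-s}\bar d_s^2\Lambda(ds)=O(1)$. Equation
(\ref{Gammazz}) reads $({\cal D}^2+\epsilon{\cal D})(\bar G+G)=(M^N-M)/\psi$. By
(\ref{Mosc}), this is
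\[
G''+O(\epsilon)G'=\epsilon^{1/2}[c_1\cos(k\zeta+\phi_\epsilon)+o(1)]\; .
\]
For each $\epsilon$ the derivative $G'$ is bounded, as one sees by differentiating
(\ref{Gamma}). The inequality $\|G'\|_\infty\leq2\|G\|_\infty+\|G''\|_\infty$ then
gives $G'=O(\epsilon^{1/2})$. Hence the function
\[
\tilde G=G+c_1k^{-2}\epsilon^{1/2}\cos(k\zeta+\phi_\epsilon)
\]
satisfies $\tilde G=O(\epsilon^{1/2})$ and $\tilde G''=o(\epsilon^{1/2})$. By
Landau's inequality,
$\|\tilde G'\|_\infty^2\leq4\|\tilde G\|_\infty\|\tilde G''\|_\infty=o(\epsilon)$.
Since $\Gamma_z=\epsilon\psi[G'+O(\epsilon)]$, the theorem follows with $c_*=c_1/k$.
\hfill$\Box$

\bigskip

Let us say that two regular utility functions are close if the difference of their
functions $\ln\psi$ is uniformly small, together with any prescribed number of
derivatives.

\begin{corollary}\label{C2}
Fix $a>0$, and let the bequest function match the utility function with weight $a$.
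The regular utility functions whose rules cross for some market, some horizon and
some discount factor (\ref{HL}) form an open and dense set.
\end{corollary}

\noindent{\bf Proof:} The $C^j$ norm of $\ln(\psi^\epsilon/\psi)$ is
$O(\epsilon^{N-j})$, so Theorem \ref{T3} with $N>j$ gives density. For a fixed
market, horizon and discount factor, Proposition \ref{P1}, (\ref{Z}) and
(\ref{Gamma}) show that $\Gamma(0,z)$ depends continuously on $\ln\psi$ for each $z$.
The failure of monotonicity is expressed by finitely many strict inequalities between
such values, so it is an open condition. \hfill$\Box$

\subsection{Comparison of the three results}

Table 1 collects the conclusions. The last two rows assume matching bequests.

\begin{table}[ht]
\begin{center}
\begin{tabular}{p{3.9cm}|p{4.7cm}|p{3.7cm}}
\hline
{\bf Utility} & {\bf Discounting and market} & {\bf Consumption rules}\\ \hline
$u,F$ HARA, same $\alpha$ & all, with $r$ not constant on $[0,T-t]$ &
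$c^N-c^S$ has the sign of $\alpha$\\ \hline
Any other regular pair & some nearly constant rate, some market and horizon &
they cross\\ \hline
$\alpha$ bounded away from zero & as in Theorem \ref{T2}, with
$\epsilon\leq\epsilon_0\kappa$; all horizons & $c^N-c^S$ has the sign of $\alpha$\\
\hline
An open and dense set & some factor (\ref{HL}), some market and horizon &
they cross\\ \hline
\end{tabular}
\end{center}
\caption{Naive and sophisticated consumption.}
\end{table}

Theorems \ref{T2} and \ref{T3} apply to the same family of models. For (\ref{HL}) we
have $r=\rho_0+\epsilon g$, and $g\to\rho_0e^{-\rho_0\tau}$ in $C^1$. Condition
(\ref{Merton}) holds near $(\mu_0,\kappa)=(\rho_0,0)$. Now start from any regular
utility with $\inf\alpha>0$, and take $N\geq3$. For small $\epsilon$, the examples of
Theorem \ref{T3} satisfy all the hypotheses of Theorem \ref{T2}, with common
constants, except for $\epsilon\leq\epsilon_0\kappa$. In these examples
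$\epsilon/\kappa$ is constant. Hence the linear dependence of the admissible bias on
the Sharpe ratio, as $\kappa\to0$, cannot be improved uniformly over the utility
functions covered by Theorem \ref{T2}.

The crossings are small, but they dominate the usual sophistication effect. For a
HARA investor with the same parameters, $\Gamma_z/\psi$ is $O(\epsilon^2)$. After a
perturbation of size $\epsilon^N$, it oscillates with amplitude of order
$\epsilon^{3/2}$.

\section{Concluding remarks}

The unconditional comparisons that can be made for logarithmic, power and exponential
utilities do not extend to any regular pair outside the HARA family. For other
utilities, the prudence criterion remains a correct guide under the hypotheses of
Theorem \ref{T2}. Its validity, however, depends on the market as well as on
preferences, through the ratio of the present bias to the Sharpe ratio.

Some questions remain open. The counterexamples in Theorem \ref{T1} use non-monotone
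discount rates. If only non-increasing rates are allowed, Corollary \ref{C2} shows
that the utility functions whose rules never cross form a nowhere dense set, but we
have not proved that this set consists only of HARA functions. We have not computed
the constant $\epsilon_0$, which would be needed for calibration. Finally, our proofs
use a bequest function and a market without borrowing constraints or uninsurable
income.

\begin{thebibliography}{99}

\bibitem{Ba99} Barro, R.J. (1999). Ramsey meets Laibson in the neoclassical growth
model. Quarterly Journal of Economics 114, 1125-1152.

\bibitem{CL55} Coddington, E.A. and Levinson, N. (1955). Theory of Ordinary
Differential Equations. McGraw-Hill, New York.

\bibitem{CH89} Cox, J.C. and Huang, C.-F. (1989). Optimal consumption and portfolio
policies when asset prices follow a diffusion process. Journal of Economic Theory 49,
33-83.

\bibitem{EP08} Ekeland, I. and Pirvu, T.A. (2008). Investment and consumption without
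commitment. Mathematics and Financial Economics 2, 57-86.

\bibitem{Gr00} Grenier, E. (2000). On the nonlinear instability of Euler and Prandtl
equations. Communications on Pure and Applied Mathematics 53, 1067-1091.

\bibitem{GLZ24} Groneck, M., Ludwig, A. and Zimper, A. (2024). Who saves more, the
naive or the sophisticated agent? Journal of Economic Theory 219, 105848.

\bibitem{HL13} Harris, C. and Laibson, D. (2013). Instantaneous gratification.
Quarterly Journal of Economics 128, 205-248.

\bibitem{He81} Henry, D. (1981). Geometric Theory of Semilinear Parabolic Equations.
Lecture Notes in Mathematics 840, Springer, Berlin.

\bibitem{Ka07} Karp, L. (2007). Non-constant discounting in continuous time. Journal
of Economic Theory 132, 557-568.

\bibitem{Lu95} Lunardi, A. (1995). Analytic Semigroups and Optimal Regularity in
Parabolic Problems. Birkh\"{a}user, Basel.

\bibitem{MN10} Mar\'{\i}n-Solano, J. and Navas, J. (2010). Consumption and portfolio
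rules for time-inconsistent investors. European Journal of Operational Research 201,
860-872. arXiv:0901.2484.

\bibitem{Mb26} Mbodji, O. (2026). Time consistent portfolio strategies for a general
utility function. arXiv:2602.18157.

\bibitem{MP25} Mbodji, O. and Pirvu, T.A. (2025). Portfolio time consistency and
utility weighted discount rates. Mathematics and Financial Economics.

\bibitem{Me69} Merton, R.C. (1969). Lifetime portfolio selection under uncertainty:
the continuous time case. Review of Economics and Statistics 51, 247-257.

\bibitem{Me71} Merton, R.C. (1971). Optimum consumption and portfolio rules in a
continuous time model. Journal of Economic Theory 3, 373-413.

\bibitem{OR99} O'Donoghue, T. and Rabin, M. (1999). Doing it now or later. American
Economic Review 89, 103-124.

\bibitem{Po68} Pollak, R.A. (1968). Consistent planning. Review of Economic Studies
35, 201-208.

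\bibitem{ST06} Salani\'{e}, F. and Treich, N. (2006). Over-savings and hyperbolic
discounting. European Economic Review 50, 1557-1570.

\bibitem{St56} Strotz, R.H. (1956). Myopia and inconsistency in dynamic utility
maximization. Review of Economic Studies 23, 165-180.

\end{thebibliography}
\end{document}
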